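\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Bb}{\mathbf{b}}
\newcommand{\Bc}{\mathbf{c}}
\newcommand{\Bu}{\mathbf{u}}
\newcommand{\Bx}{\mathbf{x}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
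\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\title{Nonlinear Simple Cycle Reservoirs are Universal\\ with Readouts of Minimal Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple cycle reservoir (SCR) is a ring of units with one common coupling weight and input weights $\pm1$. SCRs are known to approximate all time-invariant fading memory filters. The known theorems, however, concern linear units, build the reservoir from the target filter, and need polynomial readouts of unbounded degree. We prove universality for SCRs with $\tanh$ units whose weights are all fixed before the target is given. The cycle weight can be any number in $(0,1)$, and the input is rescaled into a shrinking neighbourhood of any non-zero point. For $m$-dimensional inputs, readouts of degree $m$ are universal and readouts of lower degree are not. In particular, a linear readout suffices for scalar inputs. In that case every sign sequence of positive entropy can be used, for all but countably many choices of the point. We also identify the filters that can be approximated at each readout degree. With $n$ random signs, every polynomial filter is approximated at a rate arbitrarily close to $n^{-1/2}$. The proofs rest on the algebraic independence of the unit activations, which we derive from a theorem of Ax.
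\end{abstract}

\section{Introduction}

A reservoir computer processes a time series in two stages. A recurrent network with fixed weights encodes the input history in a state vector, and a trained static readout maps that vector to the output. The appeal of the method is that one reservoir serves many tasks and that the readout is simple, usually linear, so that training reduces to regression.

Much is known about the expressive power of such models when the reservoir weights are unrestricted. Linear reservoirs with polynomial readouts approximate all time-invariant fading memory filters on uniformly bounded inputs \citep{GO18b}. So do echo state networks with nonlinear units and linear readouts \citep{GO18a,GO21}. In these results the reservoir depends on the target. \citet{GGO23} and \citet{LY22} obtained universality with sampled weights. They use continuous weight distributions and recurrent matrices designed to reconstruct past inputs from the state.

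At the other extreme lies the simple cycle reservoir (SCR) of \citet{RT11}. Its units form a ring, all ring connections carry the same weight, and the input weights differ only in sign. With $\tanh$ units, a linear readout and a deterministic aperiodic sign pattern, this network matched random reservoirs on a range of benchmarks. \citet[Theorems 20--22]{LFT24} proved the first universality theorems for the architecture. They showed that any contractive linear reservoir system, and therefore any fading memory filter, can be approximated by a linear SCR with input weights $\pm1,\pm i$, or by a pair of linear SCRs with input weights $\pm1$. \citet{FLT25} then showed that a single real linear SCR suffices. To our knowledge this is the strongest published result on the question.

In both papers the sign pattern and the cycle weight are computed from the target. Moreover, all nonlinear processing is left to the readout, whose degree must grow with the target and the accuracy. This leads to our question: can a fixed SCR do the nonlinear processing itself? The difficulty is that each unit of a ring receives the state of only one other unit. A unit cannot average many signs into a real weight, and nothing downstream can undo the distortion that its activation introduces. We show that the answer is nevertheless positive, and we determine the least readout degree that is needed. It equals the dimension of the input.

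\section{The Setup}

Fix $m\ge1$ and $M>0$. Inputs take values in $K=[-M,M]^m$, and an input stream is an element $c=\{\Bc_t\}_{t\le0}$ of $\cK=K^{\mathbb{Z}_-}$. A causal time-invariant filter is determined by its output $H(c)$ at time $0$. It has \emph{fading memory} exactly when $H$ is continuous in the product topology of $\cK$. The uniform distance between two filters, over all inputs and times, is the supremum distance between these functionals \citep{GO18a}. We therefore identify fading memory filters with elements of $C(\cK)$, with the supremum norm $\norm{\cdot}$. Two systems are \emph{$\epsilon$-close} if their filters are at distance less than $\epsilon$. Vector outputs are treated one coordinate at a time.

A \emph{polynomial filter} is a polynomial in finitely many coordinates of $c$. Polynomial filters are dense in $C(\cK)$ by the Stone--Weierstrass theorem, as in \citet{BC85}.

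\begin{definition}\label{def.scr}
Let $\lambda\in(0,1)$, $V\in\{-1,1\}^{n\times m}$, $\Bb\in\R^m$ and $v>0$. The \textbf{nonlinear SCR} with cycle weight $\lambda$, sign pattern $V$, input offset $\Bb$, input scale $v$ and readout $h$ is the system
\begin{equation}\label{eq.system}
\Bx_t=\tanh\bigl(\lambda P\Bx_{t-1}+V(\Bb+v\Bc_t)\bigr),\qquad y_t=h(\Bx_t).
\end{equation}
Here $\tanh$ acts coordinatewise and $P$ is the full-cycle permutation $(P\Bx)_i=x_{i+1}$, with indices modulo $n$. For $H\in C(\cK)$ and $D\ge1$, put
\[
\err_D(H;V,v)=\inf\Bigl\{\sup_{c\in\cK}|H(c)-h(\Bx_0(c))| : h\text{ is a polynomial of degree at most }D\Bigr\}.
\]
\end{definition}

The map $\Bc\mapsto\Bb+v\Bc$ is an affine normalisation of the data. The units have no separate bias weights. Note that $\err_D(\cdot\,;V,v)$ is a seminorm bounded by $\norm{\cdot}$.

The rows $s_1,\dots,s_n$ of $V$ are letters of the alphabet $\Sigma=\{-1,1\}^m$. We extend them with period $n$, and attach to unit $i$ the infinite word $\omega^{(i)}=(s_i,s_{i+1},\dots)$.

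\begin{definition}
The \textbf{coverage} $L(V)$ is the largest $L\ge0$ such that every word in $\Sigma^L$ is a prefix of some $\omega^{(i)}$.
\end{definition}

A de Bruijn cycle has coverage $L$ with $n=2^{mL}$ units. If $V_n$ lists the first $n$ letters of a sequence containing every finite word, such as the concatenation of all words, then $L(V_n)\to\infty$.

\begin{definition}
A \textbf{sign monomial} of degree $|\alpha|$ is a filter
\[
g_{p,\alpha}(c)=\prod_{j=0}^{k-1}\ip{p_j}{\Bc_{-j}}^{\alpha_j},\qquad k\ge1,\quad p_j\in\Sigma,\quad \alpha\in\N^k .
\]
We denote by $\cR_D$ the closed linear span in $C(\cK)$ of the products of $D$ sign monomials.
\end{definition}

The constant $1$ is a sign monomial, so $\cR_1\subseteq\cR_2\subseteq\cdots$.

We next solve \eqref{eq.system}. For a word $w=w_0\cdots w_{N-1}$ over $\Sigma$, vectors $\Bu_j\in\R^m$ and $z\in\R$, define $\Phi_\emptyset(z)=z$ and
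\[
\Phi_w(\Bu_0,\dots,\Bu_{N-1};z)=\tanh\bigl(\ip{w_0}{\Bb+\Bu_0}+\lambda\,\Phi_{w_1\cdots w_{N-1}}(\Bu_1,\dots,\Bu_{N-1};z)\bigr).
\]
Since $\tanh$ is $1$-Lipschitz, $\Phi_w$ is $\lambda^N$-Lipschitz in $z$ and $m\lambda^j$-Lipschitz in $\Bu_j$ for the maximum norm. Also $|\Phi_w|\le1$ for $N\ge1$. Hence, for $\omega\in\Sigma^\N$ and $u=(\Bu_j)_{j\ge0}$, the limit
\[
F_\omega(u)=\lim_{N\to\infty}\Phi_{\omega_0\cdots\omega_{N-1}}(\Bu_0,\dots,\Bu_{N-1};0)
\]
exists uniformly, and it satisfies
\begin{align}
F_{w\tau}(u)&=\Phi_w\bigl(\Bu_0,\dots,\Bu_{N-1};F_\tau(\Bu_N,\Bu_{N+1},\dots)\bigr)\quad(w\in\Sigma^N,\ \tau\in\Sigma^\N),\label{eq.concat}\\
|F_\omega(u)-F_{\omega'}(u)|&\le2\lambda^L\quad\text{if $\omega$ and $\omega'$ share their first $L$ letters},\label{eq.forget}\\
|F_\omega(u)-F_\omega(u')|&\le m\sum_{j\ge0}\lambda^j\norm{\Bu_j-\Bu'_j}_\infty .\label{eq.lip}
\end{align}
Write $vc$ for the sequence $(v\Bc_0,v\Bc_{-1},\dots)$. Unrolling \eqref{eq.system} shows that it has exactly one solution, and that
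\begin{equation}\label{eq.state}
\Bx_0(c)=\bigl(F_{\omega^{(1)}}(vc),\dots,F_{\omega^{(n)}}(vc)\bigr)^\top .
\end{equation}
We call $\bar z(\omega)=F_\omega(0)\in[-1,1]$ the \emph{resting value} of $\omega$.

\subsection{Notational Conventions}

We use $\N=\{0,1,\dots\}$ and the usual multi-index notation. The letters $w,p,e$ denote finite words, and $\omega,\tau$ denote infinite words. Position $j$ of a word always meets the input $j$ steps in the past. Constants $C$ may change from line to line. They may depend on $\lambda,\Bb,m,M$, the target and the order of approximation, but never on $n$, $V$, $v$ or the input stream.

\section{Summary of Main Results}

Fix any $\lambda\in(0,1)$ and $\Bb\ne0$. Take any sign patterns $V_n$ whose coverage tends to infinity, and let $v_n=1/(1+L(V_n))$. These choices do not refer to a target. Theorem~\ref{thm.cover} shows that
\[
\lim_{n\to\infty}\err_D(H;V_n,v_n)=\dist(H,\cR_D)\qquad\text{for all }H\in C(\cK)\text{ and }D\ge1 .
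\]
No nonlinear SCR with a readout of degree $D$ has error below $\dist(H,\cR_D)$, even if its weights are fitted to $H$. Furthermore, $\cR_D=C(\cK)$ if and only if $D\ge m$. These facts give our main result, Theorem~\ref{thm.main}, which Table~\ref{tab} compares with the earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|lll}
 & \citet{LFT24} & \citet{FLT25} & Theorem~\ref{thm.main}\\\hline
Units & linear & linear & $\tanh$\\
Input weights (one cycle) & $\pm1,\pm i$ & $\pm1$ & $\pm1$\\
Input normalisation & none & none & $\Bb+v_n\Bc_t$\\
Sign pattern & built from target & built from target & fixed in advance\\
Cycle weight & built from target & built from target & any value in $(0,1)$\\
Readout degree & unbounded & unbounded & $m$, which is optimal
\end{tabular}
\caption{Universality theorems for simple cycle reservoirs.}\label{tab}
\end{table}

The nonlinear units and the normalisation are both needed for a bounded readout degree (Proposition~\ref{prop.zeros}). Theorem~\ref{thm.random} treats random signs and gives a rate whose exponent is independent of $\lambda$, of $m$, and of the memory and degree of a polynomial target. Theorem~\ref{thm.entropy} shows that for scalar inputs it is enough for the sign sequence to have positive entropy.

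The argument runs as follows. There are exponentially many words of length $N$, whereas the Taylor polynomials of a fixed order of the maps $\Phi_w$ lie in a space whose dimension is polynomial in $N$. One of them is therefore a linear combination of the others. The independence results of Section~\ref{sec.indep} force this single relation to split into many, and these express the individual sign monomials (Section~\ref{sec.monomials}). Section~\ref{sec.univ} locates the required words in a finite ring.

Several ingredients are classical. Recovering monomials from Taylor coefficients at a small input scale is a standard device for feedforward networks \citep{LLPS93}, where weights and biases vary freely. Independence properties of deep $\tanh$ neurons were studied, for the purpose of identifying a network from its output, by \citet{Fef94} and \citet{VB21}. The algebraic independence needed here comes from the theorem of \citet{Ax71}.

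\section{Algebraic Independence along the Cycle}\label{sec.indep}

We first show that the resting activations along different branches of the tree of words behave algebraically like free parameters. Let $\KK$ be the field of quotients of real analytic functions of $z\in\R$. It carries the derivation $d/dz$, whose field of constants is $\R$. Each element of $\KK$ has finitely many poles in any bounded interval.

\begin{theorem}[{\citealp[Theorem 3]{Ax71}, for one derivation}]\label{thm.ax}
Consider a field of characteristic zero with a derivation $'$ and field of constants $\mathbb{L}$. Let $f_1,\dots,f_q,g_1,\dots,g_q$ be non-zero elements with $f_j'=g_j'/g_j$, where $q\ge1$. If $f_1,\dots,f_q$ are linearly independent over $\mathbb{Q}$ modulo $\mathbb{L}$, then $\mathbb{L}(f_1,\dots,f_q,g_1,\dots,g_q)$ has transcendence degree at least $q+1$ over $\mathbb{L}$.
\end{theorem}

For a non-empty finite sequence $a=(a_0,a_1,\dots)$ of real numbers, let $a^-$ be $a$ with its first entry removed. Define elements of $\KK$ by
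\[
T_\emptyset(z)=z,\qquad T_a=\tanh(a_0+\lambda T_{a^-}),
\]
and put $Y_a=\exp(2\lambda T_a)$ for every finite sequence $a$, including the empty one. For non-empty $a$,
\begin{equation}\label{eq.mobius}
T_a=1-\frac{2}{e^{2a_0}Y_{a^-}+1},\qquad\text{so that}\qquad\R(T_a)=\R(Y_{a^-}).
\end{equation}

\begin{lemma}\label{lm.indep}
Let $\cA\subset\R$ be finite and $N\ge0$. The function $z$ and the functions $Y_a$, where $a$ ranges over the sequences in $\cA$ of length less than $N$, are algebraically independent over $\R$.
\end{lemma}

\begin{proof}
For $N=0$ the family consists of $z$ alone. Assume the claim for $N$, and let $q$ be the number of sequences of length at most $N$. By \eqref{eq.mobius}, the $q$ corresponding functions $T_a$ are rational functions of the independent variables given by the induction hypothesis. For non-empty $a$, the denominators $e^{2a_0}Y_{a^-}+1$ are pairwise non-proportional polynomials of degree one in these variables. If a real linear combination of the $T_a$ is constant, the coefficient of each non-empty $a$ must therefore vanish, since no other term can cancel its pole. The coefficient of $T_\emptyset=z$ then vanishes as well.

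Thus Theorem~\ref{thm.ax} applies to the $q$ pairs $(2\lambda T_a,Y_a)$. The field they generate has transcendence degree at least $q+1$ over $\R$. By \eqref{eq.mobius}, this field is generated by $z$ and the $q$ functions $Y_a$. These $q+1$ elements are therefore algebraically independent.
\end{proof}

We also need to know that a chain of units satisfies no linear differential equation with constant coefficients. Put $G_{-1}=0$ and
\[
G_k(y_0,\dots,y_k)=\tanh\bigl(y_0+\lambda G_{k-1}(y_1,\dots,y_k)\bigr).
\]
The intermediate states $X_j=G_{k-j}(y_j,\dots,y_k)$ satisfy $\partial_jX_i=\lambda^{j-i}\prod_{l=i}^j(1-X_l^2)$ for $i\le j$, and $\partial_jX_i=0$ for $i>j$. Hence there are real polynomials $Q_\alpha$, $\alpha\in\N^{k+1}$, with
\begin{equation}\label{eq.Q}
\partial^\alpha G_k=Q_\alpha(X_0,\dots,X_k).
\end{equation}

\begin{lemma}\label{lm.pde}
For each $k\ge0$, the polynomials $Q_\alpha$, $\alpha\in\N^{k+1}$, are linearly independent over every field containing $\R$.
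\end{lemma}

\begin{proof}
The rank of a real matrix does not change under field extension. So by \eqref{eq.Q} it suffices to prove that the functions $\partial^\alpha G_k$ are linearly independent.

Call a smooth function $\psi:\R\to\mathbb{C}$ \emph{admissible} if $\psi'$ is a non-zero Schwartz function. We prove the following by induction on $k$: if $\psi$ is admissible and $\Pi$ is a complex polynomial with
\[
\Pi(\partial_0,\dots,\partial_k)\,\psi\bigl(y_0+\lambda G_{k-1}(y_1,\dots,y_k)\bigr)\equiv0,
\]
then $\Pi=0$. The lemma is the case $\psi=\tanh$.

Differentiate the identity in $y_0$, which replaces $\psi$ by $\psi'$. The function $\psi'(y_0+\lambda G_{k-1})$ and all its partial derivatives decay rapidly in $y_0$, locally uniformly in the other variables. Taking the Fourier transform in $y_0$ gives
\[
\widehat{\psi'}(\xi)\;\Pi(i\xi,\partial_1,\dots,\partial_k)\exp\bigl(i\xi\lambda G_{k-1}(y_1,\dots,y_k)\bigr)\equiv0\qquad(\xi\in\R).
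\]
Choose an open interval $I$ with $0\notin I$ on which $\widehat{\psi'}$ has no zero. If $k=0$, then $\Pi(i\xi)=0$ on $I$, so $\Pi=0$. If $k\ge1$, the exponential equals $\psi_\xi(y_1+\lambda G_{k-2}(y_2,\dots,y_k))$, where $\psi_\xi=\exp(i\xi\lambda\tanh)$ is admissible for $\xi\ne0$. By the induction hypothesis, $\Pi(i\xi,\cdot)$ is the zero polynomial for every $\xi\in I$. Hence $\Pi=0$.
\end{proof}

\section{From Independence to Sign Monomials}\label{sec.monomials}

In this section we find linear combinations of the functions $F_\omega$ that agree with a sign monomial to any prescribed order at the zero input.

The \emph{bias sequence} of a word $w\in\Sigma^N$ is $\beta(w)=(\ip{w_j}{\Bb})_{j<N}$. Its entries lie in the finite set $\cA=\{\ip{s}{\Bb}:s\in\Sigma\}$. We write $T_w$ for $T_{\beta(w)}$, so that $\Phi_w(0;z)=T_w(z)$.

The map $\Phi_w$ is $G_{N-1}$ composed with an affine map. By \eqref{eq.Q}, each of its partial derivatives is a real polynomial in the $N$ intermediate states. This has two consequences.
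\begin{itemize}
\item[(P1)] Each partial derivative of $\Phi_w$ is bounded on $\R^{mN+1}$.
\item[(P2)] At $u=0$, each partial derivative of $\Phi_w$ is a real polynomial in the functions $T_{w'}(z)$, where $w'$ ranges over the non-empty suffixes of $w$. By \eqref{eq.mobius}, it lies in the field generated over $\R$ by the $Y_{\beta(w')}$, where $w'$ now ranges over the suffixes of $w$ of length less than $N$.
\end{itemize}

Fix an order $r\ge0$. Let $J_w$ be the Taylor polynomial of order $r$, at the origin, of the map $(u,\zeta)\mapsto\Phi_w(u;z+\zeta)$. Its coefficients are analytic functions of $z$. We regard it as a polynomial over $\KK$ of degree at most $r$ in $mN+1$ variables. The space of such polynomials has dimension
\[
\Delta(N,r)=\binom{mN+1+r}{r}.
\]

\begin{proposition}\label{prop.jets}
Let $k,\ell\ge1$ and $N=k+1+\ell$. Call the last $\ell$ letters of a word in $\Sigma^N$ its \emph{stem}. Let $\cW\subseteq\Sigma^N$ be a set of more than $\Delta(N,r)$ words whose stems have pairwise distinct bias sequences. Then there is a word $p\in\cW$ with the following property. For every $\alpha\in\N^k$ with $|\alpha|\le r$ there are $\gamma_w\in\KK$ such that
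\begin{equation}\label{eq.jets}
\sum_{w\in\cW}\gamma_wJ_w=\prod_{j=0}^{k-1}\ip{p_j}{\Bu_j}^{\alpha_j}.
\end{equation}
\end{proposition}

\begin{proof}
Since $|\cW|>\Delta(N,r)$, there is $p\in\cW$ such that $J_p$ lies in the $\KK$-span of $\{J_w:w\in\cW,\ w\ne p\}$. Let $e$ be the stem of $p$.

We first separate $p$ from the other words. Call the $k+1$ sequences $\beta(p_{j+1}\cdots p_{N-1})$, $0\le j\le k$, \emph{exceptional}. Their lengths are $N-1,\dots,\ell$, and each of them ends with $\beta(e)$. Let $\FF\subset\KK$ be the field generated over $\R$ by all $Y_a$ with $a$ a non-exceptional sequence in $\cA$ of length less than $N$. By Lemma~\ref{lm.indep} and \eqref{eq.mobius}, the elements
\[
X_j=T_{p_j\cdots p_{N-1}},\qquad0\le j\le k,
\]
are algebraically independent over $\FF$. By Lemma~\ref{lm.pde}, it follows that
\begin{equation}\label{eq.linind}
\text{the elements }Q_\nu(X_0,\dots,X_k),\ \nu\in\N^{k+1},\text{ are linearly independent over }\FF .
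\end{equation}
Now let $w\in\cW\setminus\{p\}$. A suffix of $w$ either has length less than $\ell$ or ends with the stem of $w$. In neither case is its bias sequence exceptional. By (P2), $J_w$ has coefficients in $\FF$.

Next we expand $J_p$. We have $\Phi_p(u;z+\zeta)=G_k(y+\eta)$, where
\begin{align*}
y_j&=\ip{p_j}{\Bb}, & \eta_j&=\ip{p_j}{\Bu_j}\qquad(0\le j<k),\\
y_k&=\ip{p_k}{\Bb}+\lambda T_e(z), & \eta_k&=\ip{p_k}{\Bu_k}+\lambda\bigl(\Phi_e(\Bu_{k+1},\dots,\Bu_{N-1};z+\zeta)-T_e(z)\bigr).
\end{align*}
The vector $\eta$ vanishes at $(u,\zeta)=0$, and the intermediate states of $G_k$ at $y$ are $X_0,\dots,X_k$. Let $[\eta^\nu]$ denote the Taylor polynomial of order $r$ of $\eta^\nu$ in $(u,\zeta)$. Its coefficients lie in $\FF$, by (P2) applied to the word $e$ of length $\ell$. Composing Taylor expansions gives
\begin{equation}\label{eq.expand}
J_p=\sum_{|\nu|\le r}\frac{Q_\nu(X_0,\dots,X_k)}{\nu!}\,[\eta^\nu].
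\end{equation}

Finally, let $\Lambda$ be any $\FF$-linear functional on the polynomials over $\FF$ of degree at most $r$ that vanishes on all $J_w$ with $w\ne p$. Using the monomial basis, extend $\Lambda$ to a $\KK$-linear functional. By the choice of $p$ we have $\Lambda(J_p)=0$. So \eqref{eq.expand} gives
\[
\sum_{|\nu|\le r}Q_\nu(X_0,\dots,X_k)\,\frac{\Lambda([\eta^\nu])}{\nu!}=0,\qquad\text{where }\Lambda([\eta^\nu])\in\FF .
\]
By \eqref{eq.linind}, every $\Lambda([\eta^\nu])$ is zero. As $\Lambda$ was arbitrary, every $[\eta^\nu]$ with $|\nu|\le r$ lies in the $\FF$-span of $\{J_w:w\ne p\}$. For $\nu=(\alpha,0)$, the polynomial $[\eta^\nu]$ is the right-hand side of \eqref{eq.jets}.
\end{proof}

The right-hand side of \eqref{eq.jets} does not involve $\zeta$. This allows us to cancel the effect of the whole remote past, provided that all the words are continued by the same infinite tail.

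\begin{corollary}\label{cor.tail}
Suppose that \eqref{eq.jets} holds, and let $I\subset\R$ be a compact set containing no pole of any $\gamma_w$. There is a constant $C$ such that
\[
\Bigl|g_{p,\alpha}(c)-v^{-|\alpha|}\sum_{w\in\cW}\gamma_w(\bar z(\tau))\,F_{w\tau}(vc)\Bigr|\le Cv^{r+1-|\alpha|}
\]
for all $c\in\cK$, all $v\in(0,1]$ and all $\tau\in\Sigma^\N$ with $\bar z(\tau)\in I$.
\end{corollary}

\begin{proof}
Put $z=\bar z(\tau)$, $\Bu_j=v\Bc_{-j}$ and $\zeta=F_\tau(\Bu_N,\Bu_{N+1},\dots)-z$. The number $\zeta$ does not depend on $w$, and $|\zeta|\le mMv/(1-\lambda)$ by \eqref{eq.lip}. By \eqref{eq.concat},
\[
F_{w\tau}(vc)=\Phi_w(\Bu_0,\dots,\Bu_{N-1};z+\zeta).
\]
By (P1) and Taylor's theorem, this differs by at most $Cv^{r+1}$ from $J_w(\Bu_0,\dots,\Bu_{N-1},\zeta)$, with the coefficients of $J_w$ evaluated at $z$. Multiply by $\gamma_w(z)$, which is bounded on $I$, and sum over $w$. By \eqref{eq.jets}, the Taylor polynomials add up to $v^{|\alpha|}g_{p,\alpha}(c)$.
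\end{proof}

\begin{lemma}\label{lm.words}
Let $\Bb\ne0$. For every sign monomial $g_{p,\alpha}$ and every $r\ge|\alpha|$, there are a set $\cW$ and coefficients $\gamma_w\in\KK$ satisfying \eqref{eq.jets}. There is also a tail $\tau\in\Sigma^\N$ such that $\bar z(\tau)$ is not a pole of any $\gamma_w$.
\end{lemma}

\begin{proof}
Choose $s\in\Sigma$ with $\ip{s}{\Bb}>0$, and let
\[
\cW=\{p_0\cdots p_{k-1}\,s\,e\;:\;e\in\{s,-s\}^\ell\}.
\]
The stems $e$ have distinct bias sequences, and $2^\ell>\Delta(k+1+\ell,r)$ for large $\ell$. All words in $\cW$ begin with $p_0\cdots p_{k-1}$, so Proposition~\ref{prop.jets} gives \eqref{eq.jets} for the prescribed monomial.

The $\gamma_w$ have finitely many poles in $[-1,1]$. It therefore remains to find infinitely many resting values. The map $T_s$ is a strictly increasing contraction with $T_s(0)>0$, so its unique fixed point $z_+$ is positive. Since $\tanh$ is odd, the fixed point of $T_{-s}$ is $-z_+$. Consider the tail formed by $j$ copies of $s$ followed by infinitely many copies of $-s$. Its resting value is the $j$-th iterate of $T_s$ at $-z_+$, and these iterates are strictly increasing in $j$.
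\end{proof}

\section{Universality for Covering, Random and Positive Entropy Sign Patterns}\label{sec.univ}

We now pass to finite rings. The next lemma explains the role of the spaces $\cR_D$.

\begin{lemma}\label{lm.RD}
\textup{(i)} The filter of any nonlinear SCR with a polynomial readout of degree at most $D$ lies in $\cR_D$.

\textup{(ii)} Every polynomial filter of degree at most $q$ is a linear combination of products of $m$ sign monomials, each of degree at most $q$. In particular, $\cR_m=C(\cK)$.
\end{lemma}

\begin{proof}
(i) The filter $c\mapsto F_\omega(vc)$ is a uniform limit of continuous functions of finitely many of the numbers $\ip{\omega_j}{\Bc_{-j}}$. It lies in $\cR_1$ by the Weierstrass theorem. A product of at most $D$ elements of $\cR_1$ lies in $\cR_D$, so the claim follows from \eqref{eq.state}.

(ii) The set $\Sigma$ contains a basis $\sigma_1,\dots,\sigma_m$ of $\R^m$. Write the filter as a polynomial in the coordinates $\ip{\sigma_i}{\Bc_{-j}}$. In each monomial, the factors with a given index $i$ form a sign monomial. The last assertion follows from the density of polynomial filters.
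\end{proof}

\begin{theorem}\label{thm.cover}
Let $\lambda\in(0,1)$, $\Bb\ne0$ and $D\ge1$.
\begin{enumerate}
\item[\textup{(i)}] Let $H$ be a linear combination of products of $D$ sign monomials, each of degree at most $q$. For every integer $r\ge1$ there is a constant $C$ such that, for all sign patterns $V$ and all $v\in(0,1]$,
\[
\err_D(H;V,v)\le C\bigl(v^r+\lambda^{L(V)}v^{-q}\bigr).
\]
The bound is met by a homogeneous readout of degree $D$.
\item[\textup{(ii)}] If $L(V_n)\to\infty$, $v_n\to0$ and $\log(1/v_n)=o(L(V_n))$, then for every $H\in C(\cK)$,
\[
\lim_{n\to\infty}\err_D(H;V_n,v_n)=\dist(H,\cR_D).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\delta=v^r+\lambda^{L(V)}v^{-q}$, and let $g=g_{p,\alpha}$ be one of the sign monomials in $H$. Apply Lemma~\ref{lm.words} with order $r+q$ to obtain $\cW$, $\gamma_w$ and $\tau$. None of these depends on $V$ or $v$. For each $w\in\cW$, choose a unit $i(w)$ such that $\omega^{(i(w))}$ and $w\tau$ share their first $L(V)$ letters. Define the linear form
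\[
h_g(\Bx)=v^{-|\alpha|}\sum_{w\in\cW}\gamma_w(\bar z(\tau))\,x_{i(w)} .
\]
By \eqref{eq.state}, \eqref{eq.forget} and Corollary~\ref{cor.tail},
\[
\norm{g-h_g(\Bx_0)}\le Cv^r+2\lambda^{L(V)}v^{-q}\sum_{w\in\cW}|\gamma_w(\bar z(\tau))|\le C\delta .
\]
In the expression for $H$, replace each sign monomial $g$ by $h_g$. This gives a homogeneous readout of degree $D$. If $\delta\le1$, all factors are bounded by a constant, and replacing them one at a time shows that the error is at most $C\delta$. If $\delta>1$, the zero readout has error $\norm{H}\le C\delta$.

(ii) The hypotheses imply that $v_n+\lambda^{L(V_n)}v_n^{-q}\to0$ for every $q$. By (i), $\err_D(H';V_n,v_n)\to0$ for all $H'$ in a dense subspace of $\cR_D$. Since
\[
\err_D(H;V_n,v_n)\le\norm{H-H'}+\err_D(H';V_n,v_n),
\]
the upper limit is at most $\dist(H,\cR_D)$. The reverse inequality holds for every $n$ by Lemma~\ref{lm.RD}(i).
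\end{proof}

\begin{remark}
For a de Bruijn cycle with $n=2^{mL}$ units, take $v=\lambda^{L/(r+q)}$ with $r$ large. Then (i) and Lemma~\ref{lm.RD}(ii) show that readouts of degree $m$ approximate each polynomial filter with error $O(n^{-\theta})$, for any $\theta<\log(1/\lambda)/(m\log2)$.
\end{remark}

This exponent is small when $\lambda$ is close to $1$. For random signs we can remove its dependence on $\lambda$ by averaging over tails. The idea of sampling an integral representation is familiar from \citet{Bar93} and \citet{GGO23}. Here the samples are the overlapping words $\omega^{(i)}$.

\begin{theorem}\label{thm.random}
Let $\lambda\in(0,1)$ and $\Bb\ne0$. Let $V_n$ list the first $n$ terms of a sequence of independent uniform letters of $\Sigma$. For each polynomial filter $H$ of degree at most $q$ and each integer $r\ge1$, there is a constant $C$ such that almost surely, for all large $n$ and all $v\in(0,1]$,
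\begin{equation}\label{eq.random}
\err_m(H;V_n,v)\le C\Bigl(v^r+v^{-q}\,\frac{\log n}{\sqrt n}\Bigr).
\end{equation}
Hence, for any $\theta>0$, the scale $v=n^{-\theta/(q+1)}$ almost surely gives error $O(n^{-1/2+\theta})$. Moreover, almost surely $\err_m(H;V_n,1/\log n)\to0$ for all $H\in C(\cK)$ simultaneously.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm.RD}(ii) and the product argument above, \eqref{eq.random} follows once each sign monomial $g=g_{p,\alpha}$ with $|\alpha|\le q$ is approximated to this accuracy by a linear form.

Apply Lemma~\ref{lm.words} with order $r+q$ to obtain $\cW\subseteq\Sigma^N$, coefficients $\gamma_w$ and a tail $\tau^*$. Choose $L_0$ so large that the closed interval $I$ with centre $\bar z(\tau^*)$ and radius $2\lambda^{L_0}$ contains no pole of any $\gamma_w$. Call a tail \emph{good} if it shares its first $L_0$ letters with $\tau^*$. By \eqref{eq.forget}, good tails have resting values in $I$. Define
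\[
\kappa(\omega)=\begin{cases}2^{m(N+L_0)}\gamma_w(\bar z(\tau))&\text{if }\omega=w\tau\text{ with }w\in\cW\text{ and }\tau\text{ good},\\0&\text{otherwise},\end{cases}
\]
and put $f(\omega,u)=\kappa(\omega)F_\omega(u)$ for $u\in K^\N$. Let $\bar f(u)$ be the mean of $f(\omega,u)$ when the letters of $\omega$ are independent and uniform. Then $\bar f(u)$ is the mean of $\sum_w\gamma_w(\bar z(\tau))F_{w\tau}(u)$ over a uniformly random good tail. Corollary~\ref{cor.tail} therefore gives
\begin{equation}\label{eq.mean}
|g(c)-v^{-|\alpha|}\bar f(vc)|\le Cv^r .
\end{equation}
We also have
\begin{equation}\label{eq.holder}
|f(\omega,u)-f(\omega',u)|\le C\lambda^L\quad\text{if $\omega$ and $\omega'$ share their first $L$ letters}.
\end{equation}
For $L\ge N+L_0$ this follows from \eqref{eq.forget}, because each $\gamma_w$ is Lipschitz on $I$. For smaller $L$ it holds because $f$ is bounded.

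Now put $S_n(u)=n^{-1}\sum_{i=1}^nf(\omega^{(i)},u)$. By \eqref{eq.state}, $S_n(vc)$ is a linear form in $\Bx_0(c)$, with coefficients $\kappa(\omega^{(i)})/n$. The first $n$ letters of each $\omega^{(i)}$ are independent and uniform, so $|\E S_n(u)-\bar f(u)|\le C\lambda^n$ by \eqref{eq.holder}. Changing row $j$ of $V_n$ leaves the first $(j-i)\bmod n$ letters of $\omega^{(i)}$ unchanged. By \eqref{eq.holder}, it changes $S_n(u)$ by at most $C_1/n$, for a constant $C_1$. The bounded differences inequality \citep{McD89} gives
\[
\Pr\bigl(|S_n(u)-\E S_n(u)|>x\bigr)\le2\exp(-2nx^2/C_1^2).
\]

By \eqref{eq.lip}, $S_n$ and $\bar f$ are $C$-Lipschitz for the metric $\sum_j\lambda^j\|\Bu_j-\Bu_j'\|_\infty$. In this metric $K^\N$ has a $(C/n)$-net with at most $\exp(C\log^2n)$ points: use a grid of mesh $1/n$ for the first $\lceil\log n/\log(1/\lambda)\rceil$ vectors and set the others to zero. Take $x=C_2n^{-1/2}\log n$ with $C_2$ large. The union bound over the net is then summable in $n$. By the Borel--Cantelli lemma, almost surely
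\[
\sup_{u\in K^\N}|S_n(u)-\bar f(u)|\le Cn^{-1/2}\log n\quad\text{for all large }n .
\]
Together with \eqref{eq.mean}, this shows that $v^{-|\alpha|}S_n(vc)$ approximates $g$ as required.

For the stated rate, take $r\ge(q+1)/(2\theta)$ in \eqref{eq.random}. For the last assertion, apply \eqref{eq.random} to a countable dense set of polynomial filters.
\end{proof}

For scalar inputs the sign sequence may omit most words. The \emph{entropy} of a sequence $s=(s_1,s_2,\dots)$ of signs is $\lim_{L\to\infty}L^{-1}\log N_s(L)$, where $N_s(L)$ is the number of distinct blocks of length $L$ in $s$. Since tails can no longer be chosen freely, we need another way to avoid the poles of the $\gamma_w$. For $m=1$, write $b$ for the offset. Let $B_\lambda$ be the set of $b\in\R$ for which two distinct periodic sequences in $\{-1,1\}^\N$ have the same resting value. Clearly $0\in B_\lambda$.

\begin{lemma}\label{lm.atoms}
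The set $B_\lambda$ is countable and is contained in $\{b:|b|\le\lambda\tanh(2|b|)\}$. If $b\notin B_\lambda$ and $\mu$ is a shift-invariant probability measure on $\{-1,1\}^\N$ without atoms, then the law of $\bar z$ under $\mu$ has no atoms.
\end{lemma}

\begin{proof}
Suppose that $|b|>\lambda\tanh(2|b|)$. Both maps $z\mapsto\tanh(\pm b+\lambda z)$ preserve the interval $|z|\le\tanh(2|b|)$, so it contains all resting values. It follows that $\bar z(\omega)$ has the sign of $\omega_0b$. Thus $\bar z(\omega)$ determines $\omega_0$, and then also the resting value of the shifted sequence. By induction $\bar z$ is injective, and $b\notin B_\lambda$.

The resting value of a periodic sequence $www\cdots$ is the unique solution of $T_w(z)=z$. Since $|T_w'|<1$, the implicit function theorem shows that it is a real analytic function of $b\in\R$. For two distinct periodic sequences these functions differ at $b=1$, by the first paragraph, so they agree on a countable set at most. There are countably many such pairs, so $B_\lambda$ is countable.

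Finally, let $b\notin B_\lambda$ and suppose that $Z=\{\omega:\bar z(\omega)=z_0\}$ has positive measure. By Poincar\'e recurrence, almost every $\omega\in Z$ can be written as $w\tau$ with $\tau\in Z$ for arbitrarily long words $w$. Each such $w$ satisfies $T_w(z_0)=z_0$, so $www\cdots\in Z$. But $Z$ contains at most one periodic sequence. Almost every $\omega\in Z$ shares arbitrarily long prefixes with that sequence, and hence equals it. This contradicts the assumption that $\mu$ has no atoms.
\end{proof}

In particular, $b\notin B_\lambda$ whenever $|b|\ge\lambda$, and $B_\lambda=\{0\}$ when $\lambda\le1/2$.

\begin{theorem}\label{thm.entropy}
Let $m=1$, $\lambda\in(0,1)$ and $b\notin B_\lambda$. Let $s$ be any sign sequence of positive entropy, and let $V_n=(s_1,\dots,s_n)^\top$. There is a sequence $v_n\to0$ such that $\err_1(H;V_n,v_n)\to0$ for every $H\in C(\cK)$.
\end{theorem}

\begin{proof}
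We use the known principle that positive entropy produces points with exponentially many preimages under the shift \citep[compare][]{FFN03}. Let $\Omega\subseteq\{-1,1\}^\N$ consist of the sequences all of whose prefixes occur as blocks in $s$. It is compact and shift-invariant, and its topological entropy is the entropy of $s$. The variational principle states that topological entropy is the supremum of the entropies of the ergodic invariant probability measures \citep[Chapter 8]{Wal82}. So $\Omega$ carries an ergodic measure $\mu$ with entropy $\chi>0$. An ergodic measure with an atom lives on a periodic orbit and has entropy zero. Hence $\mu$ has no atoms.

Writing $\Ent$ for conditional Shannon entropy, we have $\chi=\Ent(\omega_0\mid\omega_1,\omega_2,\dots)$. By the chain rule and stationarity,
\[
\Ent(\omega_0,\dots,\omega_{N-1}\mid\omega_N,\omega_{N+1},\dots)=N\chi .
\]
The tail $\tau=(\omega_N,\omega_{N+1},\dots)$ has law $\mu$. Given $\tau$, the first $N$ letters almost surely form a word in $\cW(\tau)=\{w\in\Sigma^N:w\tau\in\Omega\}$. Therefore $\int\log|\cW(\tau)|\,d\mu(\tau)\ge N\chi$. As $\cW(\tau)$ takes finitely many values, there is a set $\cW_0$ with $|\cW_0|\ge e^{N\chi}$ such that $\mu\{\tau:\cW(\tau)=\cW_0\}>0$.

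Let $g(c)=\prod_{j<k}c_{-j}^{\alpha_j}$ be a monomial of degree $q$, and write $N=k+1+\ell$. Form $\cW\subseteq\cW_0$ by keeping one word for each stem that occurs. For large $N$,
\[
|\cW|\ge2^{-k-1}e^{N\chi}>\Delta(N,q).
\]
Since $b\ne0$, distinct stems have distinct bias sequences. Proposition~\ref{prop.jets} with $r=q$ gives \eqref{eq.jets} for some word $p$, and $g_{p,\alpha}=\pm g$ because $m=1$. By Lemma~\ref{lm.atoms}, there is a tail $\tau$ with $\cW(\tau)=\cW_0$ whose resting value is not a pole of any $\gamma_w$.

Each sequence $w\tau$ with $w\in\cW$ lies in $\Omega$. So any given prefix of it is a prefix of some $\omega^{(i)}$ once $n$ is large. Corollary~\ref{cor.tail} and \eqref{eq.forget} now give
\[
\err_1(g;V_n,v)\le C_gv+\epsilon_n(g)\,v^{-q}\qquad(0<v\le1),
\]
where $\epsilon_n(g)\to0$ as $n\to\infty$. The numbers $C_g$ and $\epsilon_n(g)$ depend on $s$ but not on $v$.

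Enumerate the monomials as $g_1,g_2,\dots$, with degrees $q_1,q_2,\dots$. Choose $n_1<n_2<\cdots$ such that $\epsilon_n(g_i)j^{q_i}\le1/j$ whenever $i\le j$ and $n\ge n_j$. Put $v_n=1/j$ for $n_j\le n<n_{j+1}$, and $v_n=1$ for $n<n_1$. Then $\err_1(g_i;V_n,v_n)\to0$ for every $i$. The monomials span a dense subspace of $C(\cK)$, which completes the proof.
\end{proof}

\section{Sharpness and Universality among Fading Memory Filters}

It remains to show that the readout degree cannot be lowered, and that the nonlinearity and the offset cannot be dropped. The first proof uses the classical finite difference obstruction for sums of ridge functions \citep[see][]{DS84,LP93}.

\begin{proposition}\label{prop.degree}
If $m\ge2$, there is $H\in C(\cK)$ with $\norm{H}=\dist(H,\cR_{m-1})=1$. Consequently $\err_{m-1}(H;V,v)=1$ for all $n$, $\lambda$, $V$, $\Bb$ and $v$.
\end{proposition}

\begin{proof}
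Number the $(m-1)$-tuples of letters of $\Sigma$ from $1$ to $q$. Choose $\xi_i\in\R^m$ orthogonal to all letters of the $i$-th tuple, with $\norm{\xi_i}_\infty=3^{-i}M$. The sums $\xi_S=\sum_{i\in S}\xi_i$, for $S\subseteq\{1,\dots,q\}$, lie in $K$. They are pairwise distinct because $3^{-i}>\sum_{j>i}3^{-j}$. Let $c^S$ be the stream with $\Bc_0=\xi_S$ and all earlier inputs zero, and put
\[
\Lambda(f)=2^{-q}\sum_S(-1)^{|S|}f(c^S).
\]
This is a linear functional of norm at most $1$ on $C(\cK)$.

A product of $m-1$ sign monomials depends on $\Bc_0$ only through its inner products with the letters of one tuple, say the $i$-th. For such a product, the terms indexed by $S$ and $S\cup\{i\}$, with $i\notin S$, cancel. Hence $\Lambda$ vanishes on $\cR_{m-1}$. Now take a continuous function $H$ of $\Bc_0$ with $|H|\le1$ and $H(c^S)=(-1)^{|S|}$ for all $S$. Then $\Lambda(H)=1$, so $\dist(H,\cR_{m-1})=1$. The last assertion follows from Lemma~\ref{lm.RD}(i).
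\end{proof}

\begin{proposition}\label{prop.zeros}
Let $D,k\ge1$, and let $H(c)=\cos(\pi kD\theta/M)$, where $\theta$ is the first coordinate of $\Bc_0$. In each of the following cases, the system \eqref{eq.system} with a polynomial readout of degree at most $D$ is at distance at least $1$ from $H$:
\begin{enumerate}
\item[\textup{(a)}] $\tanh$ is replaced by the identity;
\item[\textup{(b)}] $\norm{\Bb}_\infty\le vM$, that is, the normalised input can take the value $0$;
\item[\textup{(c)}] the sign pattern has period $k$ around the ring.
\end{enumerate}
\end{proposition}

\begin{proof}
Freeze all input coordinates except $\theta\in[-M,M]$. An output at distance less than $1$ from $H$ alternates in sign at the $2kD+1$ extrema of the cosine. It therefore has at least $2kD$ zeros and is not identically zero. We show that, for suitable frozen values, the output either vanishes identically or has at most $kD$ zeros.

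In case (a), the output is a polynomial in $\theta$ of degree at most $D$.

In case (b), freeze the inputs at the coordinates of $-\Bb/v\in K$. Then $\Bx_{-1}=0$, and every coordinate of $\Bx_0$ equals $\pm\tanh(b_1+v\theta)$. The output is a polynomial of degree at most $D$ in a strictly increasing function of $\theta$.

In case (c), \eqref{eq.state} shows that the coordinates of $\Bx_0$ comprise at most $k$ distinct functions of $\theta$. Each has the form $\tanh(a\pm v\theta)$, which is a quotient of two affine functions of $e^{2v\theta}$ with positive denominator. After clearing denominators, the output becomes a polynomial of degree at most $kD$ in $e^{2v\theta}$.
\end{proof}

We can now state the main result. Its second part is the counterpart, for a reservoir fixed in advance, of Theorem 20 of \citet{LFT24}.

\begin{theorem}\label{thm.main}
Let $\lambda\in(0,1)$ and $\Bb\in\R^m$. Let $V_n\in\{-1,1\}^{n\times m}$ be any sign patterns with $L(V_n)\to\infty$, and let $R_n$ be the nonlinear SCR with parameters $\lambda$, $V_n$, $\Bb$ and $v_n=1/(1+L(V_n))$.
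\begin{enumerate}
\item[\textup{(i)}] Let $D\ge1$. The following holds if and only if $\Bb\ne0$ and $D\ge m$: for every time-invariant fading memory filter on $\cK$, every $\epsilon>0$ and all sufficiently large $n$, some polynomial readout of degree at most $D$ makes $R_n$ $\epsilon$-close to the filter.
\item[\textup{(ii)}] Let $\Bb\ne0$. Consider any real or complex linear reservoir system $\tilde\Bx_t=W\tilde\Bx_{t-1}+\tilde V\Bc_t$ with $\norm{W}<1$ and a continuous readout $h$. For every $\epsilon>0$ and all sufficiently large $n$, there is a matrix $A$ such that $R_n$ with the readout $\Bx\mapsto h(A\Bx)$ is $\epsilon$-close to this system.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The scales $v_n$ satisfy the hypotheses of Theorem~\ref{thm.cover}(ii). If $\Bb\ne0$ and $D\ge m$, the claim follows from that theorem and Lemma~\ref{lm.RD}(ii). It fails for $D<m$ by Proposition~\ref{prop.degree}, and for $\Bb=0$ by Proposition~\ref{prop.zeros}(b).

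(ii) The state $\tilde\Bx_0(c)=\sum_{j\ge0}W^j\tilde V\Bc_{-j}$ ranges over a compact set, and $h$ is uniformly continuous on a compact neighbourhood of that set. It therefore suffices to approximate $\tilde\Bx_0$ uniformly by $A\Bx_0$. The real and imaginary parts of the coordinates of $\tilde\Bx_0$ are uniform limits of linear combinations of sign monomials of degree one. By Theorem~\ref{thm.cover}(i) with $D=1$, linear forms in $\Bx_0$ approximate them to any accuracy once $n$ is large. These forms give the real and imaginary parts of the rows of $A$.
\end{proof}

\section{Conclusion}

A ring of $\tanh$ units with one cycle weight and binary input weights can supply both the memory and the nonlinearity needed to approximate an arbitrary fading memory filter. No reservoir parameter has to be fitted to the task. The least universal readout degree is the input dimension. For scalar series, the model of \citet{RT11} with its linear readout is thus universal after an affine normalisation of the data.

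The results have limitations. The constants are not explicit, and the readout weights grow as the input scale decreases, so we make no claim about robustness to noise. The input scale tends to zero with the size of the ring. Proposition~\ref{prop.zeros}(b) shows that the scale must be restricted, but we do not know whether a fixed small scale can suffice. Finally, for scalar inputs a sign pattern of fixed period fails, while patterns of positive entropy succeed. The aperiodic patterns of zero entropy remain to be classified.

\end{document}
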